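\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Cad}{\mathcal{C}_{ad}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Descent by shifted convex majorants]{A descent algorithm with B-stationary limits for the optimal control of monotone ReLU network informed PDEs based on shifted convex majorants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

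\begin{abstract}
We consider the box-constrained optimal control of a semilinear elliptic equation whose nonlinearity is a ReLU network that is monotone in the state. For the descent method of Dong, Hinterm\"uller and Papafitsoros, limit points are known to be stationary in a weak or Clarke-type sense. We give a different deterministic method, all of whose accumulation points are B-stationary. Its $k$-th iteration requires one state solve and inexact solutions of $O(\log k)$ strongly convex problems. The accumulation points are strongly stationary if, almost everywhere, the values of the network at its kinks differ from the control bounds, which is a generic condition. If in addition the bounds are continuous piecewise affine and the target lies in $L^q$, with $q\ge2$ and $q>d/2$, then $O(1/\epsilon)$ iterations with tolerances $O(1/k)$ produce a control $u$ whose reduced cost satisfies $\J(v)\ge\J(u)-C\norm{v-u}_{L^q}^{10/9}-\epsilon$ for every admissible $v$. No assumption is made on the level sets of the states.
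\end{abstract}

\maketitle

\section{Introduction}

\subsection{Context and motivation}
This paper is about computing stationary points of the optimal control problem
\begin{equation}\label{P}\tag{$P_{\N}$}
\begin{aligned}
&\text{minimize}\quad J(y,u):=\tfrac12\norm{y-g}_{L^2(\Omega)}^2+\tfrac\alpha2\norm{u}_{L^2(\Omega)}^2\quad\text{over }(y,u)\in H_0^1(\Omega)\times L^2(\Omega),\\
&\text{subject to}\quad -\Delta y+\N(\cdot,y)=u\ \text{ in }\Omega,\qquad u\in\Cad:=\{v:\ u_a\le v\le u_b\text{ a.e.}\}.
\end{aligned}
\end{equation}
Throughout, the data are a bounded Lipschitz domain $\Omega\subset\R^d$, $d\ge2$, a target $g\in L^2(\Omega)$, a weight $\alpha>0$, bounds $u_a,u_b\in L^\infty(\Omega)$ with $u_a<u_b$ a.e., and a ReLU neural network $\N:\R^d\times\R\to\R$, of any depth, which is nondecreasing in its last argument. We write $S$ for the control-to-state map and $\J(u):=J(S(u),u)$ for the reduced objective.

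State equations of this kind arise when an unknown physical law is replaced by a trained network \cite{DHP1}. Since $\N$ is piecewise affine, $S$ is in general only directionally differentiable, and several notions of stationarity coexist \cite{CCMW,DHPV}. In decreasing order of strength these are strong, B-, C- and weak stationarity. B-stationarity means that there is no feasible descent direction.

Building on the bundle-free approach of \cite{HS}, Dong, Hinterm\"uller and Papafitsoros \cite{DHP} designed a descent method for \eqref{P} with B-stationarity as its goal. Their main theorem \cite[Section 4.3]{DHP} reaches this goal when the method stops after finitely many steps at a control whose state meets the kinks of $\N$ only in a null set. For infinite runs it provides subsequential limits which are C-stationary, Clarke stationary or weakly stationary, depending on the course of the iteration, and it gives no rate. For $\N(x,y)=\max(y,0)$, without control constraints and on a convex or $C^{1,1}$ domain, C-stationarity already implies strong stationarity \cite[Corollary 4.1]{Nhu}. For other networks, even with a single kink, a C-stationary point can have descent directions; see Section \ref{sec:examples}.

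In finite dimensions, B-stationary points of structured difference-of-convex programs can be computed by enumerating or sampling the nearly active pieces \cite{PRA,CPS}, or by linearizing at randomly perturbed points \cite{FY}. Enumeration is not available for \eqref{P}, where every $x\in\Omega$ carries its own kinks. Greenstein and Hallak \cite{GH} show, also in finite dimensions, that a random exploration step makes the accumulation points of any feasible method B-stationary almost surely. Their rates concern the residual of the underlying method or Goldstein stationarity. For \eqref{P} with a general network we are not aware of a method with B-stationary limits, nor of a rate for a quantity which vanishes only at B-stationary points.

We replace the algorithm of \cite{DHP} by a new one, for which Theorem \ref{thm:main} gives the following conclusions.
\begin{itemize}
\item For all data as above, the iterates are relatively compact and every accumulation point is B-stationary.
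\item Suppose that, for almost every $x$, the values of $\N(x,\cdot)$ at its kinks differ from $u_a(x)$ and $u_b(x)$. Then every accumulation point is strongly stationary. This condition involves only the data, is generic, and cannot be omitted.
\item Suppose in addition that the bounds are continuous piecewise affine and that $g\in L^q(\Omega)$ with $q\ge2$, $q>d/2$. Then the gap
\begin{equation}\label{gap}
\theta(u):=\sup_{v\in\Cad}\big\{\J(u)-\J(v)-C_*\norm{v-u}_{L^q(\Omega)}^{1+\beta}\big\}
\end{equation}
is $O(1/k)$ at the best of the first $k$ iterates, provided the subproblems are solved to accuracy $O(1/k)$. Here $C_*$ depends only on the data, and $\beta=1/9$. For a nondegenerate class of networks independent of $x$, with constant bounds, one can take $\beta=1/2$.
\end{itemize}
The gap $\theta$ is nonnegative and continuous on $\Cad$. It vanishes at global minimizers, and it vanishes only at B-stationary points.

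The method minimizes convex majorants of the objective. These are variants of the majorants of Cui, Pang and Sen \cite{CPS}, and are obtained by freezing the sign pattern of some ReLU terms. Frozen sign patterns have been used for semilinear control problems in \cite{WW}. As in \cite{FY}, the pattern is read off at a perturbed point. The first conclusion above uses a dense sequence of perturbation directions, a known device \cite{AD,GH}.

The main new point is that the other two conclusions need only the \emph{constant} perturbations $0$ and $\pm2^{-i}$ of the state. Thus two sign patterns per scale replace a search over all patterns. The reason is that a state which stays near a kink on a large set has a nearly known control there. The data then decide whether this kink enters the objective in a convex or a concave way. In the first case the majorant is exact, and in the second case one of the two constant shifts produces descent.

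\subsection{Structure of the paper}
Section \ref{sec:networks} constructs convex and concave bounds for a ReLU network. Section \ref{sec:basic} recalls the stationarity concepts and introduces the condition on the bounds and an exact penalty. The algorithm and its convergence analysis are in Section \ref{sec:algorithm}. Section \ref{sec:examples} gives two analytical examples, and Section \ref{sec:conclusion} concludes.

\section{Convex and concave bounds for ReLU neural networks}\label{sec:networks}

\subsection{Notation and basic properties}
We fix $q\in[2,\infty)$ with $q>d/2$. The symbols $\norm{\cdot}$ and $\ip{\cdot}{\cdot}$ refer to $L^2(\Omega)$, $\norm{\cdot}_s$ is the norm of $L^s(\Omega)$, $\m$ is the Lebesgue measure, and $a^\pm:=\max(\pm a,0)$. The space $Y:=\{z\in H_0^1(\Omega):\Delta z\in L^2(\Omega)\}$ carries the norm $\norm{z}_Y:=\norm{\Delta z}$. We set $K:=(-\Delta)^{-1}:L^2(\Omega)\to Y$ and denote by $\Pi$ the pointwise projection onto $\Cad$. Positive constants $c,C$ depend only on $q$ and the data of \eqref{P}.

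A ReLU network is continuous and coincides at each point with one of finitely many affine functions. We use this in the following form.

\begin{lemma}\label{lem:rep}
There are affine functions $t_1,\dots,t_m:\R^d\to\R$ and a finite union $H$ of hyperplanes such that on every connected component $P$ of $\R^d\setminus H$ the differences $t_i-t_j$, $i\ne j$, have no zero, and
\begin{equation}\label{rep}
\N(x,t)=A(x,t)+\sum_{j=1}^m c_j\,(t-t_j(x))^+,\qquad x\in P,\ t\in\R.
\end{equation}
The affine function $A$ and the constants $c_j$ depend on $P$. In particular $\nu_j(x):=\N(x,t_j(x))$ is affine on $P$.
\end{lemma}

\begin{proof}
Consider the hyperplanes of $\R^{d+1}$ on which two different affine pieces of $\N$ agree. By continuity, $\N$ is affine on each component of their complement. Each such hyperplane is either of the form $H'\times\R$ or the graph of an affine function $t_j$. Let $H$ be the union of the sets $H'$ and $\{t_i=t_j\}$, $i\neq j$. Over $P$ the graphs are strictly ordered and cut $P\times\R$ into regions on which $\N$ is affine. Two affine functions which agree on the graph of $t_j$ over $P$ differ by a multiple of $t-t_j(x)$. This gives \eqref{rep}.
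\end{proof}

We call the sets $P$ \emph{cells}, regard $c_j$ as a piecewise constant function, and usually omit the argument $x$. The \emph{kinks} of $\N(x,\cdot)$ are the points $t_j(x)$ with $c_j(x)\ne0$. There the one-sided derivatives in $t$ satisfy $\N'_+-\N'_-=c_j$. We fix $L\ge1$ with $|\partial_tA|+\sum_j|c_j|\le L$ on all cells.

\subsection{Partial linearizations of ReLU neural networks}
A \emph{pattern} is a measurable map $\omega:\Omega\to\{0,1\}^m$. For a pattern we set
\[
e_j^\omega(t):=(t-t_j)^+-\omega_j\,(t-t_j),\qquad
U^\omega:=\N+\sum_jc_j^-e_j^\omega,\qquad V^\omega:=\N-\sum_jc_j^+e_j^\omega .
\]
A measurable function $w$ induces the pattern $\omega_j=\one_{\{w>t_j\}}$. In that case we use the superscript $w$ in place of $\omega$.

\begin{lemma}\label{lem:UV}
The following hold for almost every $x$.
\begin{enumerate}
\item $V^\omega\le\N\le U^\omega$. The function $U^\omega$ is convex, $V^\omega$ is concave, and both are $L$-Lipschitz in $t$.
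\item $e_j^w(t)=0$ unless $\min(t,w)\le t_j<\max(t,w)$, and $U^w(t)-V^w(t)\le L|t-w|$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $e_j^\omega(t)=(t-t_j)^+$ if $\omega_j=0$, and $e_j^\omega(t)=(t_j-t)^+$ if $\omega_j=1$. This gives the inequalities in (1), the first claim in (2), and $e_j^w(t)\le|t-w|$, whence the second claim. Finally, $U^\omega$ arises from \eqref{rep} by replacing $(t-t_j)^+$ with the affine function $\omega_j(t-t_j)$ in all terms with $c_j<0$. For $V^\omega$ the same is done in all terms with $c_j>0$.
\end{proof}

\section{Stationarity for the optimal control problem and exact penalization}\label{sec:basic}

Since $\N$ is monotone and globally Lipschitz, $S:L^2(\Omega)\to Y$ is well defined and Lipschitz. We take two further facts from \cite[Propositions 3.1 and 3.2]{DHPV}. First, $S:L^q(\Omega)\to C^{0,a}(\overline\Omega)$ is Lipschitz for some $a>0$. Second, $S:L^q(\Omega)\to Y$ is directionally differentiable, and $\delta=S'(u;h)\in Y$ solves $-\Delta\delta+\N'(y;\delta)=h$, where $y=S(u)$.

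For $u\in\Cad$ with state $y$, let $\Omega_\N(u)$ be the set of those $x$ for which $y(x)$ is a kink of $\N(x,\cdot)$. Let $\partial\N(y)$ be the closed interval with endpoints $\N'_\pm(y)$.

\begin{definition}[cf.\ \cite{CCMW,DHPV}]
A control $u\in\Cad$ is \emph{B-stationary} if $\J'(u;v-u)\ge0$ for all $v\in\Cad$. It is \emph{C-stationary} if there are $p\in Y$ and $\chi\in L^\infty(\Omega)$ with
\begin{equation}\label{Cstat}
-\Delta p+\chi p=y-g,\qquad \chi\in\partial\N(y)\ \text{a.e.},\qquad \ip{p+\alpha u}{v-u}\ge0\quad\forall v\in\Cad .
\end{equation}
It is \emph{strongly stationary} if in addition
\begin{equation}\label{sign}
p\,\big(\N'_+(y)-\N'_-(y)\big)\le0\quad\text{a.e.\ in }\Omega .
\end{equation}
\end{definition}

As $\J'(u;\cdot)$ is continuous and positively homogeneous, B-stationarity is equivalent to $\J'(u;\cdot)\ge0$ on the contingent cone, which is the form used in \cite{DHP}. Weak stationarity is \eqref{Cstat} with the inclusion relaxed to $\chi\ge0$. We include a proof of the familiar hierarchy because it underlies the comparison with \cite{DHP}.

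\begin{lemma}\label{lem:hier}
Strong stationarity implies B-stationarity, which implies C-stationarity.
\end{lemma}

\begin{proof}
Testing the adjoint equation in \eqref{Cstat} with $\delta=S'(u;h)$ gives
\begin{equation}\label{Jprime}
\J'(u;h)=\ip{p+\alpha u}{h}-\int_\Omega p\,\big(\N'(y;\delta)-\chi\delta\big)\,dx .
\end{equation}
Pointwise, $\N'(y;\delta)-\chi\delta$ is a nonnegative multiple of $\N'_+(y)-\N'_-(y)$. This proves the first implication.

Now let $u$ be B-stationary. Mollify the scalar function $\N'(y(x);\cdot)$ at width $\epsilon$. This changes it by at most $L\epsilon$, and the derivative of the result lies in $\partial\N(y(x))$. By monotonicity, the solution $\delta_\epsilon(h)$ of the mollified equation satisfies $\norm{\delta_\epsilon(h)-S'(u;h)}\le C\epsilon$. Let $h_\epsilon$ minimize $\ip{y-g}{\delta_\epsilon(h)}+\alpha\ip uh+\frac12\norm h^2$ over $\Cad-u$. Comparison with $h=0$ and B-stationarity give $\norm{h_\epsilon}^2\le C\epsilon$. The optimality conditions of this smooth problem are
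\[
-\Delta p_\epsilon+\chi_\epsilon p_\epsilon=y-g,\qquad\chi_\epsilon\in\partial\N(y),\qquad\ip{p_\epsilon+\alpha u+h_\epsilon}{v-u-h_\epsilon}\ge0\quad\forall v\in\Cad .
\]
Along a subsequence, $\chi_\epsilon$ converges weakly-$*$ and $p_\epsilon$ converges strongly in $H_0^1(\Omega)$. The limits satisfy \eqref{Cstat}.
\end{proof}

\subsection*{A condition on the bounds}
Our results on strong stationarity and on rates use the condition
\begin{equation}\label{G}\tag{G}
\m\big(\{x\in\Omega:\ c_j(x)\ne0,\ \nu_j(x)\in\{u_a(x),u_b(x)\}\}\big)=0,\qquad j=1,\dots,m .
\end{equation}
Whatever the data, \eqref{G} holds for the bounds $u_a+s$ and $u_b+s'$ whenever the constants $s,s'$ avoid a countable set. Indeed, only countably many level sets of $\nu_j-u_a$ and $\nu_j-u_b$ have positive measure.

\begin{lemma}\label{lem:plateau}
If \eqref{G} holds and $u\in\Cad$, then $u_a<u<u_b$ a.e.\ on $\Omega_\N(u)$.
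\end{lemma}

\begin{proof}
We argue as in \cite[Proposition 4.2]{Nhu}. Since $y=S(u)\in H^2_{loc}(\Omega)$ and $t_j$ is affine, $\Delta y=0$ a.e.\ on $\{y=t_j\}$. Hence $u=\nu_j$ a.e.\ on this set.
\end{proof}

\begin{remark}
Suppose that $\N$ does not depend on $x$ and that the bounds are constants with $u_a<\N(0)<u_b$. Then \eqref{G} can be arranged without changing the problem. If $\N$ attains the value $u_b$, let $t_b>0$ be the first point where it does. The function $w=t_b-S(u_b)$ solves $-\Delta w+\chi w=0$ with some $0\le\chi\le L$ and equals $t_b$ on $\partial\Omega$. By the strong maximum principle $w>0$ on $\overline\Omega$. By comparison, all admissible states lie strictly below some $t^*<t_b$, which we may choose not to be a kink. Continuing $\N$ affinely beyond $t^*$ removes all kinks with value $u_b$, and it changes neither $S$ on $\Cad$ nor the stationarity conditions. The lower bound is treated in the same way.
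\end{remark}

\subsection*{Exact penalization}
We use the state as the optimization variable and penalize the distance to the bounds, in the manner of \cite[Proposition 2.4.3]{Cl}. Let $M$ bound $\norm u_\infty$ and $\norm{S(u)}_\infty$ for all $u\in\Cad$, and put $\Lambda:=\alpha M+K(M+|g|)$. Then $\Lambda\in L^2(\Omega)$, and $\Lambda\in L^\infty(\Omega)$ if $g\in L^q(\Omega)$. Define
\[
\varphi(v):=\tfrac\alpha2v^2+\Lambda\operatorname{dist}(v,[u_a,u_b]),\qquad
\Phi(z):=\tfrac12\norm{z-g}^2+\int_\Omega\varphi(-\Delta z+\N(z))\,dx .
\]
Then $\Phi(S(u))=\J(u)$ for $u\in\Cad$, and
\begin{equation}\label{philip}
\varphi(v+a)-\varphi(v)\le(\alpha M+\Lambda)|a|+\tfrac\alpha2a^2\qquad\text{for }v\in[u_a,u_b],\ a\in\R .
\end{equation}

\begin{lemma}\label{lem:pen}
For all $z\in Y$ we have $\J\big(\Pi(-\Delta z+\N(z))\big)\le\Phi(z)$.
\end{lemma}

\begin{proof}
Let $v=-\Delta z+\N(z)$, $u=\Pi v$ and $y=S(u)$. Then $-\Delta(y-z)+\chi(y-z)=u-v$ with a difference quotient $0\le\chi\le L$. Let $p\in Y$ solve $-\Delta p+\chi p=y-g$. By comparison $|p|\le K|y-g|$, so $|p+\alpha u|\le\Lambda$. Convexity of $J$ gives
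\[
J(y,u)\le J(z,v)+\ip{y-g}{y-z}+\alpha\ip u{u-v}=J(z,v)+\ip{p+\alpha u}{u-v}\le\Phi(z).\qedhere
\]
\end{proof}

\section{A descent algorithm for B-stationarity and strong stationarity}\label{sec:algorithm}

\subsection{The algorithm}
For a pattern $\omega$ we define
\[
\psi^\omega(s,t):=\max\big\{\varphi(s+U^\omega(t)),\ \varphi(s+V^\omega(t))\big\},\qquad
Q^\omega(z):=\tfrac12\norm{z-g}^2+\int_\Omega\psi^\omega(-\Delta z,z)\,dx .
\]

\begin{lemma}\label{lem:Q}
The functional $Q^\omega$ is convex and continuous on $Y$, and $Q^\omega\ge\Phi$. For $v\in\Cad$, $z=S(v)$ and $w\in L^2(\Omega)$,
\begin{equation}\label{Qerr}
Q^w(z)\le\J(v)+C\big(\norm{z-w}+\norm{z-w}^2\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\varphi^*$ be the conjugate of the convex function $\varphi$. Then
\[
\psi^\omega(s,t)=\max_{V^\omega(t)\le a\le U^\omega(t)}\varphi(s+a)=\sup_{\mu\in\R}\big[\mu s+\mu^+U^\omega(t)-\mu^-V^\omega(t)-\varphi^*(\mu)\big].
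\]
The first expression shows $Q^\omega\ge\Phi$, and the second shows that $\psi^\omega$ is convex. Uniformly in $\omega$ we have
\begin{equation}\label{growth}
0\le\psi^\omega(s,t)\le C(1+\Lambda^2+s^2+t^2),
\end{equation}
which gives continuity. Estimate \eqref{Qerr} follows from Lemma \ref{lem:UV}(2) and \eqref{philip}.
\end{proof}

Fix a sequence $(\xi_i)_{i\ge1}$ which is dense in the unit sphere of $L^2(\Omega)$, and let $n_k:=\lceil\log_2(k+2)\rceil$. In iteration $k$ the algorithm uses the list of \emph{shifts}
\[
\Xi_k:=\{0\}\cup\{\pm2^{-i}:1\le i\le n_k\}\cup\{2^{-i}\xi_i:1\le i\le n_k\}.
\]
We call this the \emph{full list}. The \emph{constant list} is obtained by omitting the last group.

\begin{algorithm}[ht]
\caption{Descent by shifted convex majorants}\label{alg}
\begin{flushleft}
Input: $u_0\in\Cad$ and tolerances $\tau_k\ge0$ with $\tau_k\to0$. For $k=0,1,2,\dots$:

\smallskip
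Step 1: Compute $y_k=S(u_k)$.

\smallskip
Step 2: For each $\xi\in\Xi_k$ find $z_{k,\xi}\in Y$ whose value in the strongly convex problem
\begin{equation}\label{sub}
\text{minimize}\quad Q^{y_k+\xi}(z)+\tfrac12\norm{z-y_k}_Y^2\quad\text{over }z\in Y
\end{equation}
exceeds the minimum by at most $\tau_k$.

\smallskip
Step 3: Among $y_k$ and the $z_{k,\xi}$, choose a point $z_k$ with the least value of $\Phi(z)+\frac12\norm{z-y_k}_Y^2$.

\smallskip
Step 4: Set $u_{k+1}=\Pi(-\Delta z_k+\N(z_k))$.
\end{flushleft}
\end{algorithm}

\begin{definition}
Let $\eta\ge0$. A control $u\in\Cad$ with state $y$ is \emph{$\eta$-minimal for the shift $\xi$} if
\begin{equation}\label{minimal}
\J(u)\le Q^{y+\xi}(z)+\tfrac12\norm{z-y}_Y^2+\eta\qquad\text{for all }z\in Y.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:descent}
The iterates of Algorithm \ref{alg} satisfy $\J(u_{k+1})+c\norm{u_{k+1}-u_k}^2\le\J(u_k)$. Moreover, $u_k$ is $\eta_k$-minimal for every $\xi\in\Xi_k$, where
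\[
\eta_k:=\J(u_k)-\J(u_{k+1})+\tau_k\to0\quad\text{as }k\to\infty .
\]
\end{lemma}

\begin{proof}
Lemmas \ref{lem:pen} and \ref{lem:Q} and Step 3 show that $\J(u_{k+1})+\frac12\norm{z_k-y_k}_Y^2$ is at most $\Phi(y_k)=\J(u_k)$. They also show that it is at most $\tau_k$ plus the minimal value of \eqref{sub}, for every $\xi\in\Xi_k$. Since $\Pi$ is nonexpansive, $\norm{u_{k+1}-u_k}\le C\norm{z_k-y_k}_Y$. Finally, $\eta_k\to0$ because $\J(u_k)$ is nonincreasing and nonnegative.
\end{proof}

\subsection{Consequences of minimality}
We first show that an $\eta$-minimal control nearly satisfies a projection formula. This will provide both compactness and regularity.

\begin{lemma}\label{lem:proj}
If $u$ is $\eta$-minimal for the shift $0$, then there is $p\in Y$ with
\[
|\Delta p|\le C(1+|g|+\Lambda)\ \text{ a.e.}\qquad\text{and}\qquad\norm{u-\Pi(-p/\alpha)}^2\le C\eta .
\]
\end{lemma}

\begin{proof}
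For $v\in\Cad$ let $\delta=K(v-u)$ and $z=y+\delta$. Then $\norm\delta_\infty\le C$ and $-\Delta z=v-\N(y)$. By Lemma \ref{lem:UV}, both $-\Delta z+U^y(z)$ and $-\Delta z+V^y(z)$ are within $L|\delta|$ of $v$. With $\varrho:=C(1+|g|+\Lambda)$, \eqref{philip} therefore gives
\[
Q^y(z)+\tfrac12\norm{z-y}_Y^2\le\tfrac12\norm{y-g}^2+I(v),\qquad I(v):=\tfrac\alpha2\norm v^2+\tfrac12\norm{v-u}^2+\int_\Omega\varrho\,|K(v-u)|\,dx .
\]
Hence \eqref{minimal} yields $I(u)\le I(v)+\eta$ for all $v\in\Cad$. By strong convexity, the minimizer $\hat v$ of $I$ over $\Cad$ satisfies $\norm{u-\hat v}^2\le2\eta$. Its optimality condition is $\hat v=\Pi(-(p+\hat v-u)/\alpha)$, where $p=K(\varrho\sigma)$ for some measurable $\sigma$ with $|\sigma|\le1$. Thus $\norm{u-\Pi(-p/\alpha)}\le(1+1/\alpha)\sqrt{2\eta}$.
\end{proof}

Next we show that two patterns suffice for strong stationarity.

\begin{proposition}\label{prop:two}
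Assume \eqref{G}. Let $u\in\Cad$, $y=S(u)$, $\omega_j^+:=\one_{\{y\ge t_j\}}$ and $\omega_j^-:=\one_{\{y>t_j\}}$. If $y$ minimizes both $Q^{\omega^+}$ and $Q^{\omega^-}$, then $u$ is strongly stationary.
\end{proposition}

\begin{proof}
The subgradients of a finite continuous convex integral functional on $L^2$ are the $L^2$-selections of the pointwise subdifferential \cite{Ro}. By the chain rule there are thus $p_\pm,\mu_\pm\in L^2(\Omega)$ with
\[
-(p_\pm,\mu_\pm)\in\partial\psi^{\omega^\pm}(-\Delta y,y)\ \text{ a.e.},\qquad\ip{p_\pm}{-\Delta z}=\ip{y-g-\mu_\pm}z\quad\forall z\in Y.
\]
Since $K$ is self-adjoint, the second relation means that $p_\pm\in Y$ and $-\Delta p_\pm+\mu_\pm=y-g$. We now evaluate the first relation. Note that $e_j^{\omega^\pm}(y)=0$ for all $j$, and that $e_j^{\omega^\pm}$ vanishes near $y$ if $t_j\ne y$.

Outside $\Omega_\N(u)$ we have $\psi^{\omega^\pm}(s,t)=\varphi(s+\N(t))$ for $t$ near $y$, and $\N$ is affine there. Hence $-p_\pm\in\partial\varphi(u)$ and $\mu_\pm=\N'(y)p_\pm$.

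At almost every point of $\Omega_\N(u)$ we have $y=t_j$ for exactly one $j$. By Lemma \ref{lem:plateau}, $\varphi(v)=\frac\alpha2v^2$ for $v$ near $u$. Varying $s$ alone shows $p_\pm=-\alpha u$. To find $\mu_\pm$ we fix $s=-\Delta y$ and vary $t$ near $y$. If $u=0$, then $\psi^{\omega^\pm}(s,t)=O(|t-y|^2)$, and so $\mu_\pm=0$. Otherwise $\psi^{\omega^\pm}(s,t)=\frac\alpha2(s+f(t))^2$, where $f=U^{\omega^\pm}$ if $u>0$ and $f=V^{\omega^\pm}$ if $u<0$. If $c_ju>0$, then $f=\N$ near $y$. If $c_ju<0$, then $f$ is affine near $y$ with slope $\N'_\pm(y)$.

In all cases, therefore, $-p_\pm\in\partial\varphi(u)$ and $\mu_\pm\in p_\pm\,\partial\N(y)$. The first inclusion implies $(p_\pm+\alpha u)(v-u)\ge0$ for $v\in[u_a,u_b]$. So $p_+$ satisfies \eqref{Cstat}, with $\chi=\mu_+/p_+$ where $p_+\ne0$ and $\chi=\N'_+(y)$ elsewhere. We have also found that
\begin{equation}\label{jump}
\mu_+-\mu_-=-\alpha c_ju>0\quad\text{a.e.\ on }\{y=t_j,\ c_ju<0\}.
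\end{equation}

The product $(\mu_+-\mu_-)(p_+-p_-)$ vanishes on $\Omega_\N(u)$ and equals $\N'(y)(p_+-p_-)^2\ge0$ elsewhere. Testing $-\Delta(p_+-p_-)+\mu_+-\mu_-=0$ with $p_+-p_-$ gives $p_+=p_-$, and then $\mu_+=\mu_-$. The sets in \eqref{jump} are thus null sets. Consequently $c_jp_+=-\alpha c_ju\le0$ a.e.\ on $\{y=t_j,\ c_j\neq0\}$, which is \eqref{sign}.
\end{proof}

\subsection{Estimates near the kinks}
We turn to a quantitative counterpart of Proposition \ref{prop:two}, under one of the following assumptions.
\begin{itemize}
\item[(R)] Condition \eqref{G} holds, $g\in L^q(\Omega)$, and $u_a,u_b$ are restrictions of continuous piecewise affine functions on $\R^d$.
\item[(R$^+$)] Assumption (R) holds, the bounds are constant, $\N$ does not depend on $x$, and each of its kinks $t_j$ satisfies $t_j\ne0$ and $\N(t_j)\ne0$.
\end{itemize}
For $d\le3$ one may take $q=2$, so that nothing extra is required of $g$.

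For a bounded open set $O$ and $0<\lambda\le1$ let $O_\lambda:=\{x\in O:\operatorname{dist}(x,\partial O)>\lambda\}$. Let $\zeta_O\in C_c^\infty(O_{\lambda/2})$ be a cutoff function with values in $[0,1]$, equal to $1$ on $O_\lambda$, with $|D^l\zeta_O|\le C\lambda^{-l}$ for $l=1,2$. For $w\in Y$ we use the standard interior estimates
\begin{equation}\label{interior}
\begin{gathered}
\norm{D^2w}_{L^2(\Omega_\lambda)}\le C\lambda^{-1}\norm w_Y,\qquad\norm{D^3w}_{L^2(\Omega_\lambda)}\le C\lambda^{-2}\norm{\Delta w}_{H^1(\Omega)},\\
\norm{\nabla w}_{L^4(\Omega_\lambda)}^2\le C\lambda^{-1}\norm w_\infty\norm w_Y .
\end{gathered}
\end{equation}
With $\zeta=\zeta_\Omega$, the first two follow by applying $\norm{\zeta D^2w}\le C(\norm{\zeta\Delta w}+\norm{|\nabla\zeta|\nabla w})$ to $w$ and to $\partial_iw$. The third follows from the first, H\"older's inequality and the identity $\int\zeta^4|\nabla w|^4=-\int w\operatorname{div}(\zeta^4|\nabla w|^2\nabla w)$.

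We also need a sublevel set estimate. For functions with bounded third derivatives, an estimate with exponent $1/2$ is known; see the discussion in \cite{Gr}. The version below allows Sobolev regularity and an $L^2$ error in the second derivative.

\begin{lemma}\label{lem:sub}
Let $W\in H^2_{loc}(\Omega)$ and $\partial_i^2W=G+E$ with $G\in H^1_{loc}(\Omega)$. Let $\zeta\in C_c^\infty(\Omega)$, $0\le\zeta\le1$. Then for all $r,\kappa>0$,
\[
\m\big(\{\zeta=1,\ |W|<r,\ |G|\ge\kappa\}\big)\le6\sqrt{\frac r\kappa}\Big(\norm{\partial_i\zeta}_1+\frac2\kappa\norm{\zeta\partial_iG}_1\Big)+\frac{40}{\kappa^2}\int_\Omega\zeta E^2\,dx .
\]
\end{lemma}

\begin{proof}
A prime denotes $\partial_i$, and $T_\rho$ denotes truncation at $\pm\rho$. Let $\sigma$ be the odd function which equals $0$ on $[0,\kappa/2]$, equals $1$ on $[\kappa,\infty)$, and is affine in between. Then $b:=\zeta\sigma(G)\in H^1(\Omega)$ has compact support, and $\norm{b'}_1$ is bounded by the bracket in the statement. We claim that
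\begin{equation}\label{ptw}
(|W''|+\kappa)|b|\le5W''b+40\zeta E^2/\kappa .
\end{equation}
Where $b\ne0$ we have $|G|>\kappa/2$, and $b$ has the sign of $G$. If $|E|\le\kappa/4$, then $W''b=|W''||b|\ge\kappa|b|/4$. If $|E|>\kappa/4$, then the left side of \eqref{ptw} is at most $(|G|+5|E|)|b|\le5W''b+10|E||b|$. In both cases \eqref{ptw} follows.

Let $\rho:=\sqrt{\kappa r}$. Integration by parts gives $\int_{\{|W'|<\rho\}}W''b=-\int T_\rho(W')b'\le\rho\norm{b'}_1$. Hence
\begin{equation}\label{small}
\int_{\{|W'|<\rho\}}(|W''|+\kappa)|b|\le5\rho\norm{b'}_1+\frac{40}\kappa\int\zeta E^2 .
\end{equation}
A second integration by parts gives
\[
\rho^2\int_{\{|W|<r,\,|W'|\ge\rho\}}|b|\le\int(T_r(W))'\,T_\rho(W')\,|b|\le r\int_{\{|W'|<\rho\}}|W''||b|+r\rho\norm{b'}_1 .
\]
We divide by $r$, add $\kappa\int_{\{|W'|<\rho\}}|b|$ and use \eqref{small}. The result is $\kappa\int_{\{|W|<r\}}|b|\le6\rho\norm{b'}_1+40\kappa^{-1}\int\zeta E^2$, which implies the assertion.
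\end{proof}

\begin{proposition}\label{prop:rate}
Assume {\rm(R)} and let $\beta=1/9$, or assume {\rm(R$^+$)} and let $\beta=1/2$. There is a constant $C_*$, depending only on $q$ and the data, with the following property. If $n\ge1$ and $u\in\Cad$ is $\eta$-minimal for the shifts $0,\pm2^{-1},\dots,\pm2^{-n}$, then
\begin{equation}\label{cert}
\J(v)\ge\J(u)-C_*\norm{v-u}_q^{1+\beta}-C_*(\eta+2^{-n})\qquad\text{for all }v\in\Cad .
\end{equation}
\end{proposition}

\begin{proof}
Let $y=S(u)$, let $p$ be given by Lemma \ref{lem:proj}, and let $\tilde u:=\Pi(-p/\alpha)$. Under (R) the weight $\Lambda$ is bounded, $y$ and $p$ are bounded by $C$ in $Y\cap L^\infty(\Omega)$, and $\norm{\tilde u}_{H^1(\Omega)}\le C$.

\medskip\noindent\emph{Step 0: Scales and sets.}
After subdividing the cells by further hyperplanes, $u_a$ and $u_b$ are affine on each cell, and each of $\nu_j$, $\nu_j-u_a$, $\nu_j-u_b$ either vanishes identically on a cell or has no zero there. Let $O$ range over the nonempty intersections of cells with $\Omega$. We call $(O,j)$ a \emph{facet} if $c_j\ne0$ on $O$. By \eqref{G}, $\nu_j-u_a$ and $\nu_j-u_b$ have no zero on a facet.

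The modulus of a nonconstant affine function is proportional to the distance from its zero set. Hence there is $c_0\in(0,1]$ such that, for $0<\lambda\le1$, $\kappa:=c_0\lambda$ and every facet $(O,j)$, we have on $O_{\lambda/2}$
\begin{equation}\label{sep}
\begin{gathered}
|t_i-t_j|\ge10\kappa\ \ (i\ne j),\qquad|\nu_j-u_a|\ge10\kappa,\qquad|\nu_j-u_b|\ge10\kappa,\\
|\nu_j|\ge10\kappa\quad\text{unless }\nu_j\equiv0\text{ on }O .
\end{gathered}
\end{equation}

Fix $r\in\{2^{-1},\dots,2^{-n}\}$ with $r\le r_0$, where $r_0\le1/2$ is chosen as follows. In the case $\beta=1/9$ we set $\lambda:=r^{1/9}$. In the case (R$^+$) we take the single set $O=\Omega$ and choose $t_*>0$ with $|t_j|\ge2t_*$ for all kinks. The admissible states are uniformly H\"older continuous and vanish on $\partial\Omega$. So we can fix $\lambda$, independently of $r$ and $u$, such that $|y|<t_*$ on $\Omega\setminus\Omega_\lambda$, and we require $r_0\le t_*$. In both cases we take $r_0$, depending only on the data, so small that
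\begin{equation}\label{rsmall}
4Lr\le\kappa^2\le\kappa .
\end{equation}

Define
\begin{gather*}
B_j:=\{c_j\ne0,\ -r<y-t_j\le r\},\qquad B:=\bigcup_jB_j,\qquad Z:=B\setminus\bigcup_OO_\lambda,\\
F:=\bigcup_j\{x\in B_j\setminus Z:\ |u-\nu_j|>\kappa\}.
\end{gather*}
The sets $B_j\setminus Z$ are disjoint by \eqref{sep}. We split $B\setminus(Z\cup F)$ into $B^+$, $B^0$ and $B^-$ according to the sign of $c_j\nu_j$, where $j$ is the index with $x\in B_j$. On these three sets $|u-\nu_j|\le\kappa$, and therefore $u_a<\nu_j<u_b$ by \eqref{sep}. We abbreviate
\[
\mathcal E:=\m(Z)+\m(F)+\kappa\,\m(B^0).
\]

\medskip\noindent\emph{Step 1: We show that $r\mathcal E\le C(r^{1+\beta}+\eta)$.}
Write $y=y^1+y^2$ with $y^1=K(\tilde u-\N(y))$ and $y^2=K(u-\tilde u)$. Then $\norm{\Delta y^1}_{H^1(\Omega)}\le C$ and $\norm{y^2}_Y^2\le C\eta$. By \eqref{interior}, the functions $G_i:=\partial_i^2y^1$ and $E_i:=\partial_i^2y^2$ satisfy
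\[
\norm{\zeta_\Omega\partial_iG_i}_1\le C\lambda^{-2},\qquad\int\zeta_\Omega E_i^2\le C\lambda^{-2}\eta .
\]
On $F\cap B_j\subset\Omega_\lambda$ we have $|\Delta y|=|u-\N(y)|>\kappa-Lr\ge\kappa/2$. At each point of this set there is thus an $i$ with $|G_i|\ge\kappa/(4d)$ or $|E_i|\ge\kappa/(4d)$. For the first alternative we apply Lemma \ref{lem:sub} to $W=y-t_j$, with $2r$ and $\kappa/(4d)$ in place of $r$ and $\kappa$. For the second we use Chebyshev's inequality. This gives
\[
\m(F)\le C\big(\lambda^{-7/2}\sqrt r+\lambda^{-4}\eta\big).
\]
Under (R$^+$), $\lambda$ is fixed and $Z=B^0=\emptyset$, so the claim follows. In the other case $\lambda^{-7/2}\sqrt r=\lambda=r^\beta$ and $r\lambda^{-4}\le1$. Moreover $\m(Z)+\kappa\m(B^0)\le C\lambda$, because $Z$ lies within distance $\lambda$ of the Lipschitz boundary $\partial\Omega$ or of finitely many hyperplanes. The claim follows again.

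\medskip\noindent\emph{Step 2: The pointwise error of the majorant.}
Fix $x$, numbers $w,t\in[y-r,y+r]$ and $v\in[u_a,u_b]$. We claim that $\Gamma:=\psi^w(v-\N(t),t)-\varphi(v)$ satisfies
\begin{equation}\label{loss}
\Gamma\le Cr\big(\one_{Z\cup F}+\kappa\one_{B^0}+|u|\one_{B^-}+\one_{\{|v-u|>\kappa\}}\big).
\end{equation}
By Lemma \ref{lem:UV}(2), the two arguments of $\varphi$ in $\psi^w$ are within $2Lr$ of $v$, and they equal $v$ if $x\notin B$. So $\Gamma\le Cr$ everywhere and $\Gamma=0$ outside $B$.

It remains to consider $x\in B_j\setminus(Z\cup F)$ with $|v-u|\le\kappa$. Then $e_i^w(t)=0$ for $i\ne j$. Both arguments lie in $[\nu_j-3\kappa,\nu_j+3\kappa]$, where $\varphi$ is purely quadratic. Hence $\Gamma\le Cr(|\nu_j|+\kappa)$. This is \eqref{loss} on $B^0$, and also on $B^-$, where $|u|\ge|\nu_j|-\kappa\ge9\kappa$. On $B^+$ we have $\Gamma=0$. Indeed, if $c_j,\nu_j>0$, then $\varphi$ increases on the above interval and $U^w(t)=\N(t)$. If $c_j,\nu_j<0$, then $\varphi$ decreases there and $V^w(t)=\N(t)$.

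\medskip\noindent\emph{Step 3: The shifts $\pm r$ control $B^-$.} We show that
\begin{equation}\label{bad}
r\int_{B^-}|u|\,dx\le C(r^{1+\beta}+\eta).
\end{equation}
Let $\vartheta\in C_c^\infty(-2,2)$ have values in $[0,1]$ and equal $1$ on $[-1,1]$. Define
\[
\gamma:=\sum_{(O,j)}\zeta_O\;\vartheta\Big(\frac{y-t_j}\kappa\Big)\,\vartheta\Big(\frac{p/\alpha+\nu_j}{2\kappa}\Big),\qquad\delta:=2r\gamma,\qquad h:=-\Delta\delta,
\]
where the sum runs over the facets with $c_j\nu_j<0$ and $u_a<\nu_j<u_b$. Each summand and its Laplacian vanish a.e.\ outside the set
\[
\Sigma_{O,j}:=\{x\in O_{\lambda/2}:\ |y-t_j|<2\kappa,\ |p/\alpha+\nu_j|<4\kappa\}.
\]
These sets are disjoint by \eqref{sep}, so $0\le\gamma\le1$. Let $\Sigma$ be their union. By the chain rule,
\[
|\Delta\gamma|\le C\lambda^{-2}\big(1+|\nabla y|^2+|\nabla p|^2+|\Delta y|+|\Delta p|\big)\one_{\Omega_{\lambda/2}} .
\]
Thus \eqref{interior} gives $\delta\in Y$ and $\norm h\le Cr\lambda^{-3}$. The exceptional set $X:=\{|u-\tilde u|>\kappa\}\cup\{|h|>\kappa\}$ satisfies
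\begin{equation}\label{X}
\m(X)\le\kappa^{-2}\big(C\eta+\norm h^2\big).
\end{equation}
On $(B^-\cap B_j)\setminus X$ we have $|\tilde u-\nu_j|\le2\kappa$. By \eqref{sep}, $\tilde u$ is not at a bound there, so $\tilde u=-p/\alpha$. Consequently
\begin{equation}\label{gammaone}
\gamma=1\quad\text{on }B^-\setminus X .
\end{equation}

Now use \eqref{minimal} with $(\xi,z)=(r,y+\delta)$ and with $(\xi,z)=(-r,y-\delta)$, and add the two inequalities. This yields
\begin{equation}\label{second}
0\le\int_\Omega D\,dx+\norm\delta^2+\norm h^2+2\eta,
\end{equation}
where
\[
D:=\psi^{y+r}(-\Delta y+h,y+\delta)+\psi^{y-r}(-\Delta y-h,y-\delta)-2\varphi(u).
\]
By Lemma \ref{lem:UV}, the arguments of $\varphi$ in the two $\psi$-terms have the form $u\pm h+a$ with $|a|\le3Lr\le\kappa$. We estimate $D$ in three regions.

(a) On $X$, \eqref{philip} gives $D\le C(r+|h|+h^2)$.

(b) Outside $X\cup\Sigma$ we have $\delta=h=0$. This region does not meet $B^-$, by \eqref{gammaone}. So \eqref{loss} gives $D\le Cr(\one_{Z\cup F}+\kappa\one_{B^0})$.

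(c) On $\Sigma_{O,j}\setminus X$ we have $\tilde u=-p/\alpha$ and $|u-\nu_j|\le5\kappa$. All arguments of $\varphi$ are then within $7\kappa$ of $\nu_j$, so they lie in $(u_a,u_b)$ and have the sign of $\nu_j$. The maximum defining $\psi$ is therefore attained by $U$ if $\nu_j>0>c_j$, and by $V$ if $\nu_j<0<c_j$. Either way it is attained by the function in which the $j$-th term is linearized. The points $y$, $y\pm r$ and $y\pm\delta$ lie within $4\kappa$ of $t_j$, and no other $t_i$ lies in this range. With $W:=y-t_j$, the two $\psi$-terms thus equal $\frac\alpha2(u\pm h+a_\pm)^2$, where
\[
a_\pm=\pm\N'_-(t_j)\,\delta+c_j\big[\one_{\{W>\mp r\}}(W\pm\delta)-W^+\big].
\]
Checking the cases $W>r$, $W\le-r$ and $-r<W\le r$, we find $a_++a_-=c_j(\delta-|W|)\one_{B_j}$. Since $c_ju<0$, it follows that
\[
D\le-\alpha|c_ju|\,(\delta-|W|)\one_{B_j}+C(h^2+r^2).
\]
In this region $B$ coincides with $B_j$ and is covered by $B^-$ and $Z\cup F$. On $B^-$ we have $\delta-|W|\ge r$ by \eqref{gammaone}, and on $Z\cup F$ we have $\delta-|W|\ge-r$.

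Altogether, almost everywhere in $\Omega$,
\[
D\le-c\,r|u|\one_{B^-}+C\big(h^2+r^2+r\one_{Z\cup F}+r\kappa\one_{B^0}+(r+|h|)\one_X\big).
\]
From \eqref{X}, \eqref{rsmall} and Young's inequality,
\[
\int_X(r+|h|)\,dx\le r\,\m(X)+\norm h\,\m(X)^{1/2}\le C\big(\eta+\kappa^{-2}\norm h^2\big)\le C(\eta+r^2\lambda^{-8}).
\]
Inserting these bounds in \eqref{second} gives $r\int_{B^-}|u|\le C(\eta+r\mathcal E+r^2\lambda^{-8})$. For both choices of $\lambda$ we have $r^2\lambda^{-8}\le Cr^{1+\beta}$. Together with Step 1 this proves \eqref{bad}.

\medskip\noindent\emph{Step 4: Conclusion.}
Let $v\in\Cad$, $z=S(v)$ and $\ell:=C_S\norm{v-u}_q$, where $C_S\ge1$ is a Lipschitz constant of $S:L^q(\Omega)\to L^\infty(\Omega)$. If $2\ell+2^{-n}>r_0$, then \eqref{cert} holds with a large $C_*$, because $\J$ is bounded on $\Cad$. Otherwise let $r$ be the smallest element of $\{2^{-1},\dots,2^{-n}\}$ with $r\ge\ell$. Then $r\le2\ell+2^{-n}\le r_0$, and
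\[
\norm{z-y}_\infty\le r,\qquad\norm{z-y}_Y\le Cr,\qquad\m(\{|v-u|>\kappa\})\le Cr^2\kappa^{-2}\le Cr .
\]
We use \eqref{minimal} with the shift $0$, then \eqref{loss} with $w=y(x)$ and $t=z(x)$, and finally Steps 1 and 3:
\[
\J(u)\le Q^y(z)+Cr^2+\eta\le\J(v)+Cr\Big(\mathcal E+\int_{B^-}|u|\,dx+r\Big)+\eta\le\J(v)+C(r^{1+\beta}+\eta).
\]
Since $r^{1+\beta}\le C(\norm{v-u}_q^{1+\beta}+2^{-n})$, this is \eqref{cert}.
\end{proof}

\subsection{Convergence analysis}
We can now state the main result. The $L^2$ and $L^q$ topologies agree on $\Cad$, and accumulation points refer to either of them.

\begin{theorem}\label{thm:main}
Let $(u_k)$ be generated by Algorithm \ref{alg}, with the full or the constant list of shifts.
\begin{enumerate}
\item The iterates are admissible, $\J(u_k)$ is nonincreasing, and $\sum_k\norm{u_{k+1}-u_k}^2<\infty$. The sequence $(u_k)$ is relatively compact in $L^q(\Omega)$. It converges if its set of accumulation points has an isolated point.
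\item If the full list is used, then every accumulation point is B-stationary.
\item If \eqref{G} holds, then for either list every accumulation point is strongly stationary.
\item Assume {\rm(R)} with $\beta=1/9$, or {\rm(R$^+$)} with $\beta=1/2$, and define $\theta$ by \eqref{gap} with $C_*$ from Proposition \ref{prop:rate}. Then, for either list,
\begin{equation}\label{apost}
\theta(u_k)\le C_*\Big(\J(u_k)-\J(u_{k+1})+\tau_k+\frac1{k+1}\Big)\to0 .
\end{equation}
Every accumulation point $u^*$ satisfies $\J(v)\ge\J(u^*)-C_*\norm{v-u^*}_q^{1+\beta}$ for all $v\in\Cad$. If $\tau_k\le\tau/(k+1)$ for all $k$, then
\begin{equation}\label{rate}
\min_{k\le l\le2k}\theta(u_l)\le C_*\,\frac{\J(u_0)+\tau+1}{k+1}\qquad\text{for all }k\ge0 .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(1) The first sentence follows from Lemma \ref{lem:descent}. By Lemma \ref{lem:proj} there is a bounded sequence $(p_k)$ in $Y$ with $\norm{u_k-\Pi(-p_k/\alpha)}^2\le C\eta_k\to0$. Since $Y$ embeds compactly into $L^2(\Omega)$, the sequence $(u_k)$ is relatively compact. A relatively compact sequence whose steps tend to zero has a connected set of accumulation points. This gives the last claim.

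In the rest of the proof let $u^*$ be an accumulation point and $y^*=S(u^*)$. Along a subsequence we have $u_k\to u^*$ in $L^q(\Omega)$, $y_k\to y^*$ in $Y\cap L^\infty(\Omega)$, and $\J(u_k)\to\J(u^*)$.

(2) Let $v\in\Cad$ with $h:=v-u^*\ne0$. Then $\delta:=S'(u^*;h)\ne0$. Set $s_i:=2^{-i}/\norm\delta$ and $z^i:=S(u^*+s_ih)$, for $i$ so large that $s_i\le1$. For fixed $i$, the shift $2^{-i}\xi_i$ belongs to $\Xi_k$ for all large $k$. We combine \eqref{minimal} with \eqref{Qerr} and let $k\to\infty$ along the subsequence. This gives
\[
\J(u^*)\le\J(u^*+s_ih)+C(d_i+d_i^2)+\tfrac12\norm{z^i-y^*}_Y^2,\qquad d_i:=\norm{z^i-y^*-2^{-i}\xi_i}.
\]
Now let $i\to\infty$ along indices with $\xi_i\to\delta/\norm\delta$. Then $d_i=o(s_i)$ and $\norm{z^i-y^*}_Y=O(s_i)$. Division by $s_i$ yields $\J'(u^*;h)\ge0$.

(3) Choose $k(i)\to\infty$ in the subsequence with $n_{k(i)}\ge i$ and $\norm{y_{k(i)}-y^*}_\infty<2^{-i}$. The functions $w_i^\pm:=y_{k(i)}\pm2^{-i}$ satisfy $w_i^-<y^*<w_i^+$ and converge uniformly to $y^*$. Hence their patterns converge pointwise to the patterns $\omega^\pm$ of Proposition \ref{prop:two} for $y^*$. By \eqref{growth} and dominated convergence, $Q^{w_i^\pm}(z)\to Q^{\omega^\pm}(z)$ for each $z\in Y$. Passing to the limit in \eqref{minimal}, we obtain
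\[
Q^{\omega^\pm}(y^*)=\J(u^*)\le Q^{\omega^\pm}(z)+\tfrac12\norm{z-y^*}_Y^2\qquad\text{for all }z\in Y.
\]
Replace $z$ by $y^*+s(z-y^*)$, use convexity and let $s\downarrow0$. This shows that $y^*$ minimizes both $Q^{\omega^+}$ and $Q^{\omega^-}$, so Proposition \ref{prop:two} applies.

(4) Estimate \eqref{apost} follows from Lemma \ref{lem:descent} and Proposition \ref{prop:rate}, since $2^{-n_k}\le1/(k+1)$. The inequality for $u^*$ follows by passing to the limit for fixed $v$. Summing \eqref{apost} over the $k+1$ indices $l=k,\dots,2k$ gives \eqref{rate}.
\end{proof}

By Lemma \ref{lem:hier}, and because Clarke's directional derivative dominates $\J'$, part (2) implies each of the stationarity properties obtained for limit points in \cite[Section 4.3]{DHP}. It does so under the same assumptions on the data and with no distinction of cases along the iteration. In part (4), the bracket in \eqref{apost} is computable and can serve as a stopping criterion. A bound on the measure of the set where the state is close to a kink, such as the structural assumption used for second-order conditions in \cite{Nhu}, is not needed.

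\subsection{Practical aspects}
The algorithm needs the kinks $t_j(x)$ and the jumps $c_j(x)$ of the univariate function $\N(x,\cdot)$. They can be found by passing breakpoints through the layers. Their number may be large for deep networks, and our constants depend on the network.

The subproblems require only Poisson solves, pointwise operations and integrals, which we take to be exact. With $z=y_k+Kh$, problem \eqref{sub} becomes the minimization of
\[
R(h):=Q^{y_k+\xi}(y_k+Kh)+\tfrac12\norm h^2\quad\text{over }L^2(\Omega).
\]
This functional is $1$-strongly convex. Its minimizer $h^*$ lies in the ball of radius $\sqrt{2R(0)}$, and $R(0)\le C$ by \eqref{Qerr}. On this ball the subgradients are bounded by a constant $C_1$ independent of $k$ and $\xi$, and computing one costs two applications of $K$.

We apply the projected subgradient method on this ball with step sizes $2/(l+1)$, as in \cite{LSB}. Expanding $\norm{h_{l+1}-h^*}^2$ and using strong convexity gives
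\[
l\big(R(h_l)-R(h^*)\big)\le C_1^2+\tfrac{l(l-1)}4\norm{h_l-h^*}^2-\tfrac{l(l+1)}4\norm{h_{l+1}-h^*}^2 .
\]
Summation shows that the best of $h_1,\dots,h_{k+1}$ has error at most $2C_1^2/(k+2)$. This accuracy suffices for \eqref{rate}. Under (R), a control with $\theta(u)\le\epsilon$ is therefore obtained with $O(\epsilon^{-1})$ state solves and $O(\epsilon^{-2}\log(1/\epsilon))$ Poisson solves.

\section{Examples}\label{sec:examples}

\subsection{A C-stationary point with a descent direction}
Let $\N(t)=\min(t,1)=t-(t-1)^+$. Choose $y\in C_c^\infty(\Omega)$ with $0\le y\le1$ and $y=1$ on a ball, and set
\[
u:=-\Delta y+y,\qquad p:=-\alpha u,\qquad g:=y+\Delta p-p .
\]
Take constant bounds $u_a<\min u$ and $u_b>\max u$. Since $u=1$ on the ball, (R$^+$) holds. The system \eqref{Cstat} is satisfied with $\chi=1$. For $h=1$, however, $\delta=S'(u;h)$ is positive in $\Omega$, and \eqref{Jprime} gives
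\[
\J'(u;h)=-\alpha\int_{\{y=1\}}\delta\,dx<0 .
\]
Hence $u$ is C-stationary but not B-stationary. By Theorem \ref{thm:main} it is never an accumulation point of Algorithm \ref{alg}.

The nonzero shifts are responsible for this. Here $U^y(t)=t$, so
\[
Q^y(z)\ge\tfrac12\norm{z-g}^2+\tfrac\alpha2\norm{-\Delta z+z}^2 .
\]
By the choice of $g$, the right side is minimal at $z=y$, where equality holds. With exact subproblem solutions and only the shift $0$, the iteration started at $u$ would stay at $u$.

\subsection{Condition (G) cannot be omitted from Theorem \ref{thm:main}(3)}
Let $\N(t)=t^+$, $u_a=0$, $u_b=1$ and $g=-1$, so that \eqref{G} fails. All admissible states are nonnegative. Hence $S$ agrees with a linear map on $\Cad$, $\J$ is strictly convex there, and its minimizer $u=0$ is the only B-stationary point. We have $\Omega_\N(0)=\Omega$. Any $p$ satisfying \eqref{Cstat} solves $-\Delta p+\chi p=1$, so it is nonnegative and nonzero, and \eqref{sign} fails. This problem has no strongly stationary point. With the full list, Algorithm \ref{alg} still converges to the minimizer, by Theorem \ref{thm:main}(1) and (2).

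\section{Conclusion}\label{sec:conclusion}
Minimizing logarithmically many shifted convex majorants per iteration gives a descent method for \eqref{P} whose accumulation points are all B-stationary. Under the generic condition \eqref{G}, constant shifts alone give strong stationarity. Under (R) they also give the rate $O(1/k)$ for a gap which vanishes only at B-stationary points. We have not obtained a rate when \eqref{G} fails, and we do not claim that the exponents $1/9$ and $1/2$ are optimal. The analysis is carried out in function space, and the method has not been tested numerically.

\end{document}
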